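# Principal Component Scores from a Least Squares Inequality

Claude

*Autonomous unpublished manuscript*

## Summary

The main theorem of Shen, Shen, Zhu and Marron (2012) states that, for a fixed sample size and strongly separated spikes, each leading sample score vector is asymptotically a random rescaling of its population counterpart. This is true for the first component and false for every later one, so the theorem cannot be proved as printed. Under the same hypotheses we prove the correct statement: the sample score vectors converge to the Gram–Schmidt orthonormalization of the population score vectors. The proof uses one least squares inequality and the continuity of the Gram–Schmidt process. It needs no limit theory for sample eigenvalues or eigenvectors. The same inequality proves their second theorem in full, giving almost sure consistency of the scores as the sample size grows.

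*Some key words:* Gram–Schmidt Process; High Dimension; Low Sample Size; Principal Component Analysis; Spike Model.

## 1. Introduction

A small example shows how a plot of principal component scores can differ from the population picture. Take two observations in dimension $d$, with population eigenvalues $d^3,d^2,1,\ldots,1$. Suppose that their standardized scores are $(1,1)$ on the first population component and $(3,1)$ on the second. For large $d$ the first component dominates, and the first sample score vector is close to $(1,1)$. Sample score vectors are always orthogonal, so the second is close to $\pm(1,-1)$. The absolute ratios of sample to population scores on the second axis are then $1/3$ and $1$. No rescaling of that axis accounts for both.

We study this effect in the framework of Jung & Marron (2009), where $d$ grows and the sample size $n$ is fixed. For spikes of distinct orders, all larger than $d$, Theorem 1 of Shen et al. (2012) asserts that the absolute ratios on each axis have a common random limit. Their proof rests on a lemma, quoted from a separate report, that gives the limits of the sample eigenvalues and of rescaled entries of the sample eigenvectors. For spikes proportional to $d$, Hellton & Thoresen (2017) and Jung (2022) found a rotation as well as a rescaling. Their arguments also start from limits of sample eigenpairs, based on a law of large numbers for the noise.

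The closest work on widely separated scales concerns fixed dimension. Stewart (1984) derived asymptotic expressions for the singular value decomposition of a matrix with some columns tending to zero. Takemura & Sheena (2005) treated Wishart matrices with infinitely dispersed population eigenvalues. They obtained chi-square limits with varying degrees of freedom for the eigenvalues, and normal limits for rescaled eigenvector entries. Our limit is a high dimensional counterpart of these results, for scores. We know of no earlier correction of the theorem of Shen et al. (2012).

In this paper we work with the scores directly. The first $k$ sample score vectors span the best $k$-dimensional least squares fit to the data, so they fit at least as well as the first $k$ population score vectors. That comparison identifies all the limits at once, without perturbation theory or deflation from one scale to the next. The optimality property is classical (Eckart & Young, 1936; Fan, 1949), and its use in place of perturbation bounds is familiar from subspace estimation (Vu & Lei, 2013).

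## 2. Notation and Assumptions

Let $X=[X_1,\ldots,X_n]$ have independent $N(0,\Sigma)$ columns in $\mathbb R^d$. Write $(\lambda_l,u_l)$ and $(\hat\lambda_l,\hat u_l)$ for the eigenvalues and orthonormal eigenvectors of $\Sigma$ and of $n^{-1}XX^T$, with the eigenvalues in decreasing order. The number of spikes $m\le\min(n,d)$ is fixed. The normalized population and sample score vectors are
$$
S_l=\lambda_l^{-1/2}X^Tu_l\quad(l\le d),\qquad \hat S_j=\hat\lambda_j^{-1/2}X^T\hat u_j\quad(j\le m),
$$
with entries $S_{i,l}$ and $\hat S_{i,j}$. This is the normalization in equation (A7) of Shen et al. (2012), which their proofs use; their equation (3) omits a factor $\sqrt n$.

The $S_{i,l}$ are independent standard normal variables. To give meaning to random and almost sure limits, we take them from one infinite array that does not change with $n$ or $d$.

On $\mathbb R^n$ we use the **averaged** inner product and norm
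$$
\langle x,y\rangle=n^{-1}x^Ty,\qquad \|x\|^2=\langle x,x\rangle ,
$$
so that $E\|S_l\|^2=1$. The vectors $\hat S_1,\ldots,\hat S_m$ are then orthonormal. They are leading eigenvectors, with eigenvalues $\hat\lambda_1,\ldots,\hat\lambda_m$, of the dual covariance matrix
$$
G=n^{-1}X^TX=n^{-1}\sum_{l=1}^d\lambda_lS_lS_l^T. \tag{1}
$$
We choose their signs so that $\langle \hat S_j,S_j\rangle\ge0$, which does not affect absolute ratios.

Almost surely $S_1,\ldots,S_m$ are linearly independent. Their Gram–Schmidt orthonormalization is the unique orthonormal sequence $Q_1,\ldots,Q_m$ such that
$$
S_j=\sum_{k\le j}t_{k,j}Q_k,\qquad t_{j,j}>0. \tag{2}
$$
We write $Q_{i,j}$ for the $i$th entry of $Q_j$.

## 3. Asymptotic Behaviour of the Sample Scores

Section 3.1 treats fixed $n$ and Section 3.2 treats $n\to\infty$. All proofs are in the Appendix.

### 3.1. Fixed Sample Size Analysis

The hypotheses of Theorem 1 of Shen et al. (2012) imply that, as $d\to\infty$,
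$$
\lambda_{k+1}/\lambda_k\to0\quad(k<m),\qquad \lambda_{m+1}=O(1),\qquad d/\lambda_m\to0. \tag{3}
$$
We assume only (3). The conclusion stated there is that, for each $j\le m$,
$$
|\hat S_{i,j}/S_{i,j}|\xrightarrow{p}R_j,\qquad i=1,\ldots,n, \tag{4}
$$
where $R_j$ does not depend on $i$ and is distributed as $(n/\chi^2_n)^{1/2}$. The actual limit is as follows.

**Theorem 1.** *Under (3), with $n$ fixed and $d\to\infty$,*
$$
\hat S_j\xrightarrow{p}Q_j,\qquad j=1,\ldots,m.
$$
*In particular, (4) holds for $j=1$, with $R_1=1/\|S_1\|$ distributed as $(n/\chi_n^2)^{1/2}$.*

**Corollary 1.** *Under the same assumptions:*

*(a) for $2\le j\le m$, no random variable $R_j$ satisfies (4);*

*(b) for all $i\le n$ and $j\le m$, the ratio $\hat S_{i,j}/S_{i,j}$ converges in probability to $Q_{i,j}/S_{i,j}$, which is distributed as*
$$
\frac{\sqrt n}{\chi_{n-j+1}+\chi_{j-1}\,C}.
$$
*Here $\chi_\nu$ is the square root of a chi-square variable with $\nu$ degrees of freedom, $\chi_0=0$, $C$ is standard Cauchy, and the three variables are independent.*

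*Remark 1.* The $i$th point in the plot of the first two sample scores converges to
$$
\left(\frac{S_{i,1}}{t_{1,1}},\ \frac{S_{i,2}-bS_{i,1}}{t_{2,2}}\right),\qquad b=\frac{t_{1,2}}{t_{1,1}}.
$$
The population plot is therefore sheared as well as rescaled. The same invertible linear map acts on every point, so collinearity and linear separation of groups are preserved. In this sense the conclusion of Shen et al. (2012) about visualization survives.

*Remark 2.* The error in the earlier proof lies in its quoted Lemma 1. That lemma implies that $(\lambda_1/\hat\lambda_2)^{1/2}\hat u_2^Tu_1$, the coefficient of $S_1$ in the expansion of $\hat S_2$, tends to zero. Its limit is in fact $-b/t_{2,2}$, which is almost surely nonzero.

*Remark 3.* The proof that $\hat S_j\to Q_j$ uses only $E\|S_l\|^2=1$, the linear independence of $S_1,\ldots,S_m$, and $\sum_{l>k}\lambda_l=o(\lambda_k)$ for $k\le m$. It needs no normality, independence or higher moments.

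### 3.2. Increasing Sample Size Analysis

Now let $n\to\infty$, with $d$ and the eigenvalues allowed to depend on $n$. The hypotheses of Theorem 2 of Shen et al. (2012) imply
$$
\limsup\lambda_{k+1}/\lambda_k<1\quad(k<m),\qquad \lambda_{m+1}=O(1),\qquad d/\lambda_m\to0. \tag{5}
$$
The leading population score vectors are now asymptotically orthonormal, and that theorem holds as stated.

**Theorem 2.** *Under (5), as $n\to\infty$, $\hat S_{i,j}/S_{i,j}\to1$ almost surely for each $i$ and each $j\le m$.*

## Appendix

Both theorems follow from one deterministic inequality. Let $P_k$ be the orthogonal projection onto the span of $\hat S_1,\ldots,\hat S_k$.

**Lemma 1.** *For $k\le m$,*
$$
\sum_{l\le k}\|S_l-P_kS_l\|^2\le\sum_{l>k}\frac{\lambda_l}{\lambda_k}\|P_kS_l\|^2. \tag{A1}
$$

*Proof.* For an orthogonal projection $P$ of rank $k$, (1) gives $\sum_l\lambda_l\|PS_l\|^2=\operatorname{tr}(PG)$. In an eigenbasis of $G$, this trace is a sum of the eigenvalues weighted by the diagonal entries of $P$. These weights lie in $[0,1]$ and add up to $k$, so the trace is largest at $P=P_k$. Comparison with the projection onto the span of $S_1,\ldots,S_k$ gives
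$$
\sum_{l\le k}\lambda_l\|S_l\|^2\le\sum_{l=1}^d\lambda_l\|P_kS_l\|^2 .
$$
Move the terms with $l\le k$ to the left, apply Pythagoras' theorem, and use $\lambda_l\ge\lambda_k$ for those terms. ∎

*Proof of Theorem 1.* By (A1), $\|P_kS_l\|\le\|S_l\|$ and (3),
$$
E\|S_k-P_kS_k\|^2\le\sum_{l>k}\lambda_l/\lambda_k\to0,\qquad k=1,\ldots,m.
$$
The Gram–Schmidt map is continuous on the open set of linearly independent $m$-tuples. Hence $P_1S_1,\ldots,P_mS_m$ are linearly independent with probability tending to one, and their orthonormalization converges in probability to $Q_1,\ldots,Q_m$. But this orthonormalization is exactly $\hat S_1,\ldots,\hat S_m$, because
$$
P_kS_k=\sum_{j\le k}\langle S_k,\hat S_j\rangle\hat S_j
$$
is a triangular system with nonnegative diagonal. Finally, $Q_1=S_1/\|S_1\|$, and $n\|S_1\|^2$ has the $\chi_n^2$ distribution. ∎

*Proof of Corollary 1.* Theorem 1 gives $\hat S_{i,j}/S_{i,j}\to Q_{i,j}/S_{i,j}$ in probability.

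(a) If (4) held, then almost surely $|Q_{i,j}|=R_j|S_{i,j}|$ for all $i$, with $R_j>0$ because $Q_j\neq0$. For $j\ge2$ the vector $Q_j$ is orthogonal to $S_1$. Hence
$$
\sum_{i=1}^n\varepsilon_iS_{i,1}S_{i,j}=0\quad\text{for some }\varepsilon\in\{-1,1\}^n.
$$
Given $S_1$, each of these $2^n$ sums is a nondegenerate normal variable. The event therefore has probability zero, a contradiction.

(b) We use the standard argument for the Bartlett decomposition. Given $S_1,\ldots,S_{j-1}$, the quantities $n\sum_{k<j}t_{k,j}^2$ and $nt_{j,j}^2$ are the squared Euclidean lengths of the projections of $S_j$ onto their span and onto its orthogonal complement. They are thus independent $\chi^2_{j-1}$ and $\chi^2_{n-j+1}$ variables.

Applying one orthogonal matrix to all of $S_1,\ldots,S_m$ preserves their joint law, fixes the coefficients $t$, and applies the same matrix to the $Q_k$. So $(Q_1,\ldots,Q_m)$ is a uniformly distributed orthonormal frame, independent of $t$. In particular, $(Q_{i,1},\ldots,Q_{i,j})$ is spherically symmetric and almost surely nonzero. The ratio of the components of such a vector along two orthogonal unit directions is standard Cauchy. By (2),
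$$
\frac{S_{i,j}}{Q_{i,j}}=t_{j,j}+\frac{\sum_{k<j}t_{k,j}Q_{i,k}}{Q_{i,j}} .
$$
Given $t$, the last term is therefore distributed as $(\sum_{k<j}t_{k,j}^2)^{1/2}C$, which proves (b). ∎

*Proof of Theorem 2.* Put $\tau_i=\lambda_m^{-1}\sum_{l>m}\lambda_lS_{i,l}^2$ and $\bar\tau=n^{-1}\sum_{i\le n}\tau_i$. Almost surely,
$$
\Gamma=(\langle S_k,S_l\rangle)_{k,l\le m}\to I_m,\qquad \tau_i\to0\ \text{ for each } i,\qquad \bar\tau\to0. \tag{A2}
$$
The first limit is the strong law of large numbers. For the others, $\tau_i$ and $\bar\tau$ are at most $d\lambda_{m+1}/\lambda_m=o(1)$ times, respectively,
$$
d^{-1}\sum_{l\le d}S_{i,l}^2\qquad\text{and}\qquad (nd)^{-1}\sum_{i\le n}\sum_{l\le d}S_{i,l}^2 .
$$
The first average is bounded in $d$ by the strong law. The second is eventually at most $2$, by the Borel–Cantelli lemma and the Chernoff bound $\Pr(\chi^2_{nd}>2nd)\le(2/e)^{nd/2}$. From now on fix an outcome for which (A2) holds and no $S_{i,j}$ is zero.

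We first prove convergence in norm. Fix $k\le m$ and let $D$ be the left side of (A1). For a unit vector $x$, the sum $\sum_{l\le m}\langle S_l,x\rangle^2$ is at most the largest eigenvalue of $\Gamma$. Summing over $x=\hat S_1,\ldots,\hat S_k$ gives
$$
\sum_{l\le m}\|P_kS_l\|^2\le k+o(1).
$$
The terms with $l\le k$ total $k-D+o(1)$, so those with $k<l\le m$ total at most $D+o(1)$. By (A1) and (5), there is a constant $\rho<1$ such that
$$
D\le\rho D+o(1)+\bar\tau .
$$
Thus $D\to0$, and in particular $\|S_k-P_kS_k\|\to0$.

Suppose that $\|\hat S_j-S_j\|\to0$ for all $j<k$. Then $\langle S_k,\hat S_j\rangle\to0$ for those $j$, so $\|S_k-\langle S_k,\hat S_k\rangle\hat S_k\|\to0$. The coefficient here is nonnegative and $\|S_k\|\to1$, so the coefficient tends to $1$. By induction,
$$
\|\hat S_j-S_j\|\to0,\qquad j=1,\ldots,m. \tag{A3}
$$

To pass to a single coordinate, we separate spikes from noise as Shen et al. (2012) do:
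$$
\hat S_j=\sum_{l\le m}c_lS_l+r,\qquad r=\sum_{l>m}c_lS_l,\qquad c_l=(\lambda_l/\hat\lambda_j)^{1/2}\,\hat u_j^Tu_l .
$$
By (1), $\hat\lambda_j=\sum_l\lambda_l\langle S_l,\hat S_j\rangle^2\ge\lambda_m\langle S_j,\hat S_j\rangle^2$. Since $\sum_l(\hat u_j^Tu_l)^2=1$, the Cauchy–Schwarz inequality gives
$$
r_i^2\le\lambda_m\tau_i/\hat\lambda_j\le\tau_i/\langle S_j,\hat S_j\rangle^2. \tag{A4}
$$
The last denominator tends to $1$, so (A2) yields $r_i\to0$ for each $i$, and $\|r\|\to0$. With (A3), this gives $\|\sum_{l\le m}c_lS_l-S_j\|\to0$. Because $\Gamma\to I_m$, it follows that $c_j\to1$ and that $c_l\to0$ for the other $l\le m$. Hence
$$
\hat S_{i,j}=\sum_{l\le m}c_lS_{i,l}+r_i\to S_{i,j}\ne0. \qquad ∎
$$

*Verification of Remark 2.* The bound (A4) also holds for fixed $n$. Under (3), $E\tau_i\to0$, and $\langle S_2,\hat S_2\rangle\to t_{2,2}>0$ in probability by Theorem 1. Taking $j=2$, we obtain $r\to0$ and
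$$
\sum_{l\le m}c_lS_l\xrightarrow{p}Q_2=(S_2-bS_1)/t_{2,2}.
$$
Linear independence gives $c_1\to-b/t_{2,2}$ in probability. Given $S_1$, the slope $b=\langle S_1,S_2\rangle/\|S_1\|^2$ is a nondegenerate normal variable, so it is almost surely nonzero. ∎
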